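\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}

\title{ON DIMENSION-FREE CONVERGENCE OF PSB-TYPE QUASI-NEWTON METHODS
WITH EXACT LINESEARCH ON QUADRATIC PROBLEMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With exact linesearch and the identity as initial matrix, the
one-parameter Broyden family reproduces the conjugate gradient method on
a strictly convex quadratic, and so converges at a rate that is
independent of the dimension. Forsgren and Odland characterized this
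family by three conditions on the update matrix. We study a family of
least-change updates that satisfy two of the conditions but need not
preserve earlier secant equations. It contains the Powell symmetric
Broyden (PSB) update and has the DFP update as a limit.

Assume exact arithmetic, exact linesearch, the identity as initial
matrix, and Hessian eigenvalues in $[\mu,L]$, where $\mu>0$. We show that
if $L-\mu<2$, then every member of the family converges linearly at a
rate that depends only on $\mu$ and $L$, even though its matrices may be
indefinite. The constant $2$ is best possible for every member. For each
$L>2$ there are $\mu>0$ and $\delta>0$ such that, in every dimension
$n\ge3$, the relative error on some problem is still at least $\delta$
after $n-1$ iterations, although all matrices used are positive definite.
The length of this stagnation is optimal in its order in $n$. For PSB it
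occurs whenever $L-\mu\ge2+5\sqrt\mu$, and hence on suitably scaled
problems with condition number arbitrarily close to one.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper concerns the behavior of quasi-Newton methods on the problem
\begin{equation}\label{qp}
\min_{x\in\mathbb{R}^n}q(x),\qquad q(x)=\tfrac12x^THx+c^Tx, \tag{QP}
\end{equation}
where $H=H^T$ and $\mu I\preceq H\preceq LI$ for some $0<\mu\le L$. We
write $\kappa=L/\mu$ and denote the minimizer by $x^*$. Starting from
$x_0$, the methods form iterates
\begin{equation}\label{nextiterate}
x_{k+1}=x_k+\alpha_kp_k
\end{equation}
from search directions $p_k$ and steplengths $\alpha_k$. The gradient at
$x_k$ is $g_k=Hx_k+c$, and the error is $\Delta_k=q(x_k)-q(x^*)$.

Forsgren and Odland \cite{FO15} gave three conditions on the update
matrix under which a quasi-Newton method, QN, has the same iterates as
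the conjugate gradient method, CG. They showed that these conditions
describe exactly the one-parameter Broyden family. One of the conditions
says that an update leaves the earlier secant equations intact. Our aim
is to find out how much is lost when this condition is removed and the
update is instead chosen as small as possible. Identical iterates can
then no longer be expected. We therefore ask for a much weaker property
of CG, one which even steepest descent has: the number of iterations
needed for a given relative accuracy should be bounded independently of
$n$.

The question is studied for a family of least-change updates which begins
at the Powell symmetric Broyden update, PSB, and comes arbitrarily close
to the Broyden family. With exact linesearch and the identity as initial
matrix, the answer is the same for each member. The property holds for
every $\mu$ if and only if $L\le2$.

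Section~\ref{sec:background} describes the methods and the earlier work.
The convergence result and the examples that show its sharpness are given
in Section~\ref{sec:results}, and Section~\ref{sec:conclusion} discusses
what remains open.

\section{Background}
\label{sec:background}

Exact arithmetic and \emph{exact linesearch} are assumed throughout, so
that
\begin{equation}\label{steplength}
\alpha_k=-\frac{g_k^Tp_k}{p_k^THp_k},\qquad g_{k+1}^Tp_k=0,\qquad
\Delta_{k+1}\le\Delta_k .
\end{equation}
The steplength may have either sign. A method stops when the gradient
vanishes, and all later errors are then taken to be zero. We write
$\|\cdot\|$ for the Euclidean norm and the associated operator norm,
$\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of
the singular values.

\subsection{Conjugate gradient method}

Let $\K_k=\spn\{g_0,Hg_0,\dots,H^{k-1}g_0\}$. The $k$th iterate of CG
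\cite{HS52} minimizes $q$ over $x_0+\K_k$, and
\begin{equation}\label{cgrate}
\Delta_k\le4\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2k}\Delta_0,
\end{equation}
see, e.g., \cite[Chapter 5]{NW06}. The feature of \eqref{cgrate} that
concerns us is the absence of $n$.

\begin{definition}\label{dimfree}
A method is \emph{dimension-free on} $[\mu,L]$ if for every
$\varepsilon>0$ there is a $k$ such that $\Delta_k\le\varepsilon\Delta_0$
for every $n$, every problem \eqref{qp} with
$\mu I\preceq H\preceq LI$, and every $x_0$.
\end{definition}

\subsection{Quasi-Newton methods}

A QN method obtains its directions from $B_kp_k=-g_k$, where
$B_k=B_{k-1}+U_k$ and the \emph{update matrix} $U_k$ is symmetric. Unless
otherwise stated, $B_0=I$.

Fix $\theta\in[0,\infty)$ and put $M=I+\theta H$. We denote by
QN$(\theta)$ the method with
\begin{equation}\label{update}
U_{k+1}=\frac{r_km_k^T+m_kr_k^T}{m_k^Tp_k}
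-\frac{r_k^Tp_k}{(m_k^Tp_k)^2}\,m_km_k^T,\qquad
r_k=(H-B_k)p_k,\quad m_k=Mp_k .
\end{equation}
The Hessian enters only through $Hp_k$. Among the symmetric matrices $U$
with $(B_k+U)p_k=Hp_k$, the matrix \eqref{update} minimizes
$\|M^{-1/2}UM^{-1/2}\|_F$, see \cite{Gre70,DM77}. The choice $\theta=0$
gives the PSB update \cite{Pow70}. As $\theta\to\infty$, formula
\eqref{update} tends to the DFP update, which belongs to the Broyden
family.

Neither $x_{k+1}$ nor $B_{k+1}$ depends on the scaling of $p_k$. From now
on we therefore let $p_k$ be any vector such that
\begin{equation}\label{direction}
B_kp_k\in\spn\{g_k\},\qquad p_k^TMp_k=1 .
\end{equation}
If $B_k$ is nonsingular, this is the usual method. If $B_k$ is singular,
\eqref{direction} also admits a null vector, so the method can always
continue. Our upper bounds hold for every choice allowed by
\eqref{direction}. Our lower bounds for \eqref{qp} use positive definite
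matrices only, and so do not rely on this convention.

With the normalization in \eqref{direction}, the update reads
\begin{equation}\label{projection}
H-B_{k+1}=P_k^T(H-B_k)P_k,\qquad P_k=I-p_kp_k^TM .
\end{equation}

\subsection{Background results}

The conditions of \cite[Proposition 3.3]{FO15} are
\begin{itemize}
\item[(i)] the range of $U_k$ is contained in $\K_{k+1}$,
\item[(ii)] $U_kp_i=0$ for $i\le k-2$,
\item[(iii)] $U_kp_{k-1}=(H-B_{k-1})p_{k-1}$.
\end{itemize}
If they hold in each iteration and the equations $B_kp_k=-g_k$ are
solvable, then QN generates the iterates of CG. By
\cite[Theorem 3.6]{FO15}, they hold exactly for the Broyden family. The
same paper remarks that (iii) by itself does not give conjugate
directions. Further conditions for agreement with CG are found in
\cite{KON98,FO18,EF21,BCDMO26}. These results do not bound the speed of a
method such as PSB, for which the agreement fails.

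For least-change updates, the classical tool is that \eqref{projection}
does not increase a weighted Frobenius norm of $H-B_k$, see
\cite{Pow70,BDM73,DM77}. This gives superlinear convergence, with a bound
that depends on $n$. It also follows directly from \eqref{projection}
that the PSB matrices are uniformly positive definite when $L-\mu<1$, so
that PSB is dimension-free in this case. In Hilbert space, secant methods
are known to lose their superlinear rate in the absence of a compactness
assumption \cite{Sto79,Gri87}. Explicit rates have more recently been
obtained for the convex part of the Broyden family \cite{RN21,JJM24}.

To our knowledge, it has not been shown before that PSB with exact
linesearch can fail to be dimension-free on \eqref{qp}, nor that it
remains dimension-free in a range where positive definiteness is lost. We
prove both, for every QN$(\theta)$, in Theorems~\ref{thmconv}
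and~\ref{thmstag}. The proofs do not use the results quoted above.

\section{Results}
\label{sec:results}

The update \eqref{update} satisfies (iii) by construction. The first
lemma shows that it satisfies (i) as well, so that (ii) is the only
condition given up.

\begin{lemma}\label{krylov}
In QN$(\theta)$, the vectors $g_k$ and $p_k$ and the range of $B_k-I$ lie
in $\K_{k+1}$.
\end{lemma}

\begin{proof}
Suppose that $g_k$ and the range of $B_k-I$ lie in $\K_{k+1}$, as they do
for $k=0$. Then $p_k=B_kp_k-(B_k-I)p_k\in\K_{k+1}$ by \eqref{direction}.
Consequently $g_{k+1}$, $r_k$ and $m_k$ lie in $\K_{k+2}$, and so does
the range of $B_{k+1}-I$.
\end{proof}

For the upper bounds it is enough to treat PSB, provided that a more
general initial matrix is allowed. Let
\[
\beta=L+\kappa,\qquad C_k=H-B_k .
\]

\begin{lemma}\label{change}
After a linear change of variables, which leaves each $\Delta_k$
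unchanged and is the identity when $\theta=0$, a sequence generated by
QN$(\theta)$ satisfies \eqref{steplength}, \eqref{direction} and
\eqref{projection} with $M=I$. In the new variables,
\[
\mu I\preceq H\preceq LI,\qquad I\preceq B_0\preceq\kappa I,\qquad
\|B_k\|\le\beta,\qquad\|C_k\|\le\beta,
\]
and $p_0,\dots,p_{k-1},g_0,\dots,g_k$ span a space of dimension at most
$k+1$.
\end{lemma}

\begin{proof}
Let $W=(M/(1+\theta L))^{1/2}$ and use the variables $Wx$. Then $H$,
$B_k$ and $g_k$ are replaced by $W^{-1}HW^{-1}$, $W^{-1}B_kW^{-1}$ and
$W^{-1}g_k$. The new direction is $Wp_k/\|Wp_k\|$, and $WP_kW^{-1}$ is
the orthogonal projector onto its orthogonal complement. This proves the
first assertion.

An eigenvalue $h$ of $H$ becomes $h(1+\theta L)/(1+\theta h)\in[h,L]$.
The new $B_0$ has the eigenvalues
$(1+\theta L)/(1+\theta h)\in[1,\kappa]$. Thus
$-\kappa I\preceq C_0\preceq LI$ in the new variables. These inequalities
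are preserved by \eqref{projection}, which gives the norm bounds.
Finally, for $j<k$ the vector $Wp_j$ is a multiple of $W^{-1}Mp_j$. By
Lemma~\ref{krylov}, all the vectors listed therefore lie in
$W^{-1}\K_{k+1}$.
\end{proof}

The classical Frobenius norm argument \cite{BDM73} limits how long any
stagnation can last. We record it in explicit form for later comparison.

\begin{proposition}\label{classical}
For QN$(\theta)$ and $k\ge1$, it holds that
$\Delta_k\le\big(n\beta^2/(\mu^2k)\big)^k\Delta_0$.
\end{proposition}

\begin{proof}
Use the variables of Lemma~\ref{change}, and assume $\Delta_k>0$. The
ratio $\Delta_{j+1}/\Delta_j$ is the squared sine of the angle between
$p_j$ and $H^{-1}g_j$ in the inner product defined by $H$. Since
$p_j-H^{-1}C_jp_j\in\spn\{H^{-1}g_j\}$, the ratio is at most
$\|C_jp_j\|^2/\mu^2$. By \eqref{projection},
$\|C_jp_j\|^2\le\|C_j\|_F^2-\|C_{j+1}\|_F^2$. The first $k$ ratios
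therefore have sum at most $n\beta^2/\mu^2$, and the inequality of
arithmetic and geometric means gives the result.
\end{proof}

\subsection{Convergence when $L-\mu<2$}
\label{sec:convergence}

This subsection uses the variables of Lemma~\ref{change}. We fix $k\ge1$
and assume that $g_0,\dots,g_k$ are nonzero, since otherwise
$\Delta_k=0$.

When $B_j$ is indefinite, iteration $j$ may make no progress at all. We
therefore consider the first $k$ iterations together. Let
$\gamma_j\in[0,1]$ be the sine of the angle between $g_j$ and $g_{j+1}$,
and let
\[
\Gamma_k=\sum_{j=0}^{k-1}\gamma_j,\qquad h_j=p_j^THp_j,\qquad
T_k=\tr(B_k-B_0).
\]

\begin{lemma}\label{angles}
It holds that $|p_j^TB_jp_j|\le\beta\gamma_j$ for $j<k$, and
\begin{equation}\label{tracelower}
T_k\ge\sum_{j=0}^{k-1}h_j-\beta\Gamma_k\ge\mu k-\beta\Gamma_k .
\end{equation}
If $1+\Gamma_k\ge\eta k$ for some $\eta>0$, then
\begin{equation}\label{linearrate}
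\Delta_k\le3\exp\left(-\frac{\eta^2k}{2\kappa}\right)\Delta_0 .
\end{equation}
\end{lemma}

\begin{proof}
The unit vector $p_j$ is orthogonal to $g_{j+1}$, so
$|p_j^Tg_j|\le\gamma_j\|g_j\|$. As $B_jp_j$ is a multiple of $g_j$ of
norm at most $\beta$, the first assertion follows. By \eqref{projection},
$\tr B_{j+1}-\tr B_j=h_j-p_j^TB_jp_j$, which gives \eqref{tracelower}.

Next, $\|g_j\|^2\ge2\mu\Delta_j$, and exact linesearch gives
\[
\gamma_j^2\|g_j\|^2\le\|g_{j+1}-g_j\|^2\le2L(\Delta_j-\Delta_{j+1}).
\]
Hence $\Delta_{j+1}\le(1-\gamma_j^2/\kappa)\Delta_j$, and so
$\Delta_k\le\exp(-\Gamma_k^2/(\kappa k))\Delta_0$. Since
$\Gamma_k^2\ge\frac12(1+\Gamma_k)^2-1$, we obtain \eqref{linearrate}.
\end{proof}

It remains to show that $\Gamma_k$ grows linearly. The key observation is
that, when the gradient turns slowly, one and the same contraction
carries $B_k$ back to $B_0$ and $C_0$ forward to $C_k$, up to small
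errors.

\begin{lemma}\label{contraction}
There is a matrix $\Psi$ with $\|\Psi\|\le1$, with at most $k+1$ singular
values different from one, such that
\begin{align}
\|\Psi^TB_k\Psi-B_0\|_*&\le\beta(2+3\Gamma_k),\label{backward}\\
T_k&\le(L-1)\tr(I-\Psi^T\Psi)+\beta(1+2\Gamma_k).\label{forward}
\end{align}
\end{lemma}

\begin{proof}
Let $\hat g_j=g_j/\|g_j\|$ and $Q_j=I-\hat g_j\hat g_j^T$. Since
$g_{j+1}^Tp_j=0$, the matrix
\[
R_j=Q_{j+1}P_j=P_j-\hat g_{j+1}\hat g_{j+1}^T
\]
is an orthogonal projector. Put $\Psi_0=Q_0$, $\Psi_{j+1}=R_j\Psi_j$ and
$\Psi=\Psi_k$. Then $Q_j\Psi_j=\Psi_j$ and $\|\Psi_j\|\le1$. The
assertion on the singular values follows from the last statement of
Lemma~\ref{change}.

By \eqref{projection}, $R_jB_{j+1}R_j=R_jB_jR_j$. Hence
\[
\|\Psi_{j+1}^TB_{j+1}\Psi_{j+1}-\Psi_j^TB_j\Psi_j\|_*
\le\|Q_j(R_jB_jR_j-B_j)Q_j\|_* .
\]
The matrix $(R_j-P_j)Q_j$ has rank at most one and norm $\gamma_j$, so
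\[
\|Q_j(R_jB_jR_j-P_jB_jP_j)Q_j\|_*\le2\beta\gamma_j .
\]
Moreover, $Q_jB_jp_j=0$ gives
\[
Q_j(P_jB_jP_j-B_j)Q_j=(p_j^TB_jp_j)\,Q_jp_jp_j^TQ_j ,
\]
which has rank at most one and norm at most $\beta\gamma_j$. Summing over
$j$ and using $\|Q_0B_0Q_0-B_0\|_*\le2\beta$, we get \eqref{backward}.

Now let $E_j=Q_jC_jQ_j-\Psi_jC_0\Psi_j^T$. Then $E_0=0$, and
\eqref{projection} gives
\[
E_{j+1}=R_jE_jR_j+(R_jC_jR_j-R_jQ_jC_jQ_jR_j).
\]
The matrix $R_j-R_jQ_j=R_j\hat g_j\hat g_j^T$ has rank at most one and
norm at most $\gamma_j$. Therefore $\|E_k\|_*\le2\beta\Gamma_k$. Since
$\tr C_k\ge\tr(Q_kC_kQ_k)-\beta$, it follows that
\[
T_k=\tr C_0-\tr C_k\le\tr\big(C_0(I-\Psi^T\Psi)\big)+\beta(1+2\Gamma_k).
\]
This implies \eqref{forward}, because $C_0\preceq(L-1)I$ and
$I-\Psi^T\Psi\succeq0$.
\end{proof}

If the error terms are ignored, \eqref{backward} forces the trace of
$B_k$ to grow by at least $\tr(I-\Psi^T\Psi)$, while \eqref{forward}
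allows only $L-1$ times that amount. This is the origin of the constant
$2$ in the following theorem.

\begin{theorem}\label{thmconv}
Let $\theta\ge0$ and $L-\mu<2$. Then QN$(\theta)$, with $B_0=I$ and exact
linesearch, satisfies \eqref{linearrate} on \eqref{qp} for all $k$, with
\[
\eta=\frac{\mu}{12\beta^2}\,\min\left\{1,\frac{2+\mu-L}{1+\mu}\right\}.
\]
In particular, QN$(\theta)$ is dimension-free on $[\mu,L]$.
\end{theorem}

\begin{proof}
Take a singular value decomposition $\Psi v_i=\sigma_iu_i$,
$i=1,\dots,n$. With $w=1+\mu\le\beta$, put
\[
\lambda_i=u_i^TB_ku_i,\qquad\lambda_i^0=v_i^TB_0v_i\ge1,\qquad
\epsilon_i=\sigma_i^2\lambda_i-\lambda_i^0,\qquad
\varphi_i=\max\{0,\,w^2(1-\sigma_i^2)-\mu^2\}.
\]
Then $T_k=\sum_i(\lambda_i-\lambda_i^0)$ and $0\le\varphi_i\le2w-1$.
Also, \eqref{backward} gives $\sum_i|\epsilon_i|\le\beta(2+3\Gamma_k)$.
We claim that
\begin{equation}\label{scalar}
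\lambda_i-\lambda_i^0\ge\varphi_i-3\beta|\epsilon_i| .
\end{equation}
Suppose first that $\sigma_i^2\lambda_i>0$. From
$\sigma_i^{-2}+w^2\sigma_i^2\ge2w$ and $\sigma_i\le1$ we get
$\sigma_i^{-2}-1\ge\varphi_i$. Thus
\[
\lambda_i-\lambda_i^0
=\epsilon_i+(\lambda_i^0+\epsilon_i)(\sigma_i^{-2}-1)
\ge\epsilon_i+(\lambda_i^0+\epsilon_i)\varphi_i
\ge\varphi_i-2w|\epsilon_i| .
\]
If instead $\sigma_i^2\lambda_i\le0$, then
$|\epsilon_i|\ge\lambda_i^0\ge1$, and
\[
\lambda_i-\lambda_i^0\ge-\beta-|\epsilon_i|
\ge\varphi_i-(2w+\beta)|\epsilon_i| .
\]
This proves \eqref{scalar}. At most $k+1$ of the $\sigma_i$ differ from
one, so summation gives
\begin{equation}\label{traceineq}
w^2\tr(I-\Psi^T\Psi)\le T_k+\mu^2(k+1)+3\beta^2(2+3\Gamma_k).
\end{equation}

Let $\ell=\max\{L-1,0\}/w$. The assumption $L-\mu<2$ means that $\ell<1$.
Inserting \eqref{traceineq} into \eqref{forward}, we find
\[
\Big(1-\frac{\ell}{w}\Big)T_k\le\frac{\ell}{w}\mu^2k+\mu
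+3\beta^2(2+3\Gamma_k)+\beta(1+2\Gamma_k).
\]
Together with \eqref{tracelower}, this yields
\[
\mu(1-\ell)k\le\mu+3\beta^2(2+3\Gamma_k)+\beta(1+3\Gamma_k)
\le12\beta^2(1+\Gamma_k).
\]
Hence $1+\Gamma_k\ge\eta k$, and Lemma~\ref{angles} applies.
\end{proof}

For PSB and large $\mu$, a wider interval is admissible. The reason is
the bound on the rank of $B_k-I$ that condition (i) provides.

\begin{proposition}\label{psbconv}
Let $\theta=0$ and $L-\mu<1+2\sqrt\mu$. Then \eqref{linearrate} holds for
all $k$, with $\eta=\mu\big(1-(\sqrt L-\sqrt\mu)^2\big)/\beta^2>0$.
\end{proposition}

\begin{proof}
Since $P_jB_{j+1}P_j=P_jB_jP_j$ and $B_{j+1}p_j=Hp_j$, we have
\[
\|B_{j+1}\|_F^2-\|B_j\|_F^2\le2\|Hp_j\|^2-h_j^2
\le2\big((L+\mu)h_j-L\mu\big)-h_j^2 ,
\]
where the last step uses $(LI-H)(H-\mu I)\succeq0$. Let $h\in[\mu,L]$ be
the mean of $h_0,\dots,h_{k-1}$. Summation gives
\[
\|B_k-I\|_F^2+2T_k\le2k\big((L+\mu)h-L\mu\big)-kh^2 .
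\]
By Lemma~\ref{krylov}, $B_k-I$ has at most $k+1$ nonzero eigenvalues, so
$\|B_k-I\|_F^2\ge2hT_k-(k+1)h^2$. Combining the two inequalities with
$T_k\ge kh-\beta\Gamma_k$, we obtain
\[
k\big(h^2+L\mu+(1-L-\mu)h\big)\le(1+h)\beta\Gamma_k+\tfrac12h^2
\le\beta^2(1+\Gamma_k).
\]
As $h^2+L\mu\ge2h\sqrt{L\mu}$, the left-hand side is at least
$k\beta^2\eta$. Lemma~\ref{angles} completes the proof.
\end{proof}

\subsection{A sequence of singular approximation matrices}
\label{sec:singular}

We now return to the original variables and construct the examples. The
first step takes place in $\ell^2$, with unit vectors $e_1,e_2,\dots$ and
subspaces $\V_k=\spn\{e_1,\dots,e_k\}$. We find a tridiagonal $H$ for
which every $B_k$ with $k\ge1$ is singular, and show that linesearches
along the null vectors do not lead to $x^*$. The singularity is removed
in Section~\ref{sec:stagnation}.

Let $b>0$ satisfy $\theta b<1$, and put $\nu=\theta b^2$ and
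$\tau=b^2/(1+\nu)$. Define a weighted shift $X_0$ by
\[
X_0e_j=\xi_je_{j+1},\qquad\xi_1=(1-\theta^2b^2)^{-1/2},\qquad
\xi_j=1\quad(j\ge2).
\]
Then $X_0X_0^T=\diag(0,\xi_1^2,1,1,\dots)$. Let
\begin{equation}\label{factors}
D=b\big(I+\theta(2+\nu)X_0X_0^T\big)^{1/2},\qquad N_0=D+\nu X_0,\qquad
Y_0=X_0+N_0,
\end{equation}
and
\begin{equation}\label{hessian}
H=X_0X_0^T+Y_0Y_0^T
=b^2I+2(1+\nu)^2X_0X_0^T+(1+\nu)(X_0D+DX_0^T).
\end{equation}
This operator is bounded and tridiagonal, with positive off-diagonal
entries. For PSB it is simply
\begin{equation}\label{psbhessian}
H=\begin{pmatrix}
b^2&b&&\\ b&b^2+2&b&\\ &b&b^2+2&\ddots\\ &&\ddots&\ddots
\end{pmatrix}.
\end{equation}
Expanding $N_0N_0^T$ and comparing with \eqref{hessian} gives
\begin{equation}\label{NN}
N_0N_0^T=b^2I+2\nu(1+\nu)X_0X_0^T+\nu(X_0D+DX_0^T)=\tau M .
\end{equation}
With $Z=\frac12(X_0+Y_0)$, which is lower bidiagonal with positive
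diagonal, it follows that
\begin{equation}\label{parallelogram}
H=2ZZ^T+\tfrac12\tau M\succeq\tfrac12\tau I .
\end{equation}

We take $x_0=0$, $c=e_1$ and $B_0=I$, so that $p_0$ is a multiple of
$e_1$. Once $p_0,\dots,p_k$ have been chosen, define
\begin{equation}\label{recursion}
\begin{gathered}
F_k=I-2p_kp_k^TM,\qquad N_{k+1}=F_k^TN_k,\\
X_{k+1}=Z-\tfrac12N_{k+1},\qquad Y_{k+1}=Z+\tfrac12N_{k+1}.
\end{gathered}
\end{equation}
The reflection $F_k$ satisfies $F_k^TMF_k=M$. By \eqref{NN} and
\eqref{parallelogram}, we therefore have
\begin{equation}\label{invariant}
N_kN_k^T=\tau M,\qquad X_kX_k^T+Y_kY_k^T=H
\end{equation}
for all $k$. The next lemma shows that the update preserves this
splitting of $H$. Singularity then follows from a count of dimensions.

\begin{lemma}\label{chain}
There is a sequence generated by QN$(\theta)$ with the following
properties.
\begin{itemize}
\item[(a)] $X_k^T$ maps $\V_{k+1}$ onto $\V_k$, and $p_k$ spans its
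kernel in $\V_{k+1}$.
\item[(b)] $X_{k+1}^TP_k=X_k^T$, $Y_{k+1}=P_k^TY_k$ and
$B_{k+1}=X_{k+1}X_{k+1}^T$.
\item[(c)] $p_k^THp_k=\tau$, $p_{k+1}^THp_k=0$ and $p_k\notin\V_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Assertion (a) holds for $k=0$. Suppose that it holds up to index $k$, and
that (b) holds for the indices below $k$. Since $X_k^Tp_k=0$, we have
$Y_k^Tp_k=N_k^Tp_k=2Z^Tp_k$. Thus \eqref{recursion} gives
\[
Y_{k+1}=Y_k-Mp_kp_k^TN_k=P_k^TY_k,\qquad
X_{k+1}=X_k+Mp_kp_k^TN_k .
\]
As $p_k^TMP_k=0$ and $X_k^TP_k=X_k^T$, the second formula implies
$X_{k+1}^TP_k=X_k^T$.

We next check that $P_k^TB_kP_k=P_k^TX_kX_k^TP_k$. For $k\ge1$ this is
part of the induction hypothesis. For $k=0$, we have
$Me_1=(1+\nu)(e_1+\theta b\xi_1e_2)$. For any $v$ with components $v_j$,
this gives $P_0v=v-(v_1+\theta b\xi_1v_2)e_1$, and hence
\[
\|P_0v\|^2=(1+\theta^2b^2\xi_1^2)v_2^2+\sum_{j\ge3}v_j^2
=\|X_0^Tv\|^2=\|X_0^TP_0v\|^2 .
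\]
Now \eqref{projection} and \eqref{invariant} yield
$H-B_{k+1}=P_k^TY_kY_k^TP_k=Y_{k+1}Y_{k+1}^T$. This proves (b) at index
$k$.

Summing the increments of $X_j$ gives
\begin{equation}\label{Xsum}
X_{k+1}^T=X_0^T+2\sum_{j=0}^kZ^Tp_jp_j^TM .
\end{equation}
Here $Z^Tp_j\in\V_{j+1}$, so $X_{k+1}^T$ maps $\V_{k+2}$ into $\V_{k+1}$.
The map is onto, because $X_{k+1}^TP_k\cdots P_0=X_0^T$ and
$P_k\cdots P_0$ maps $\V_{k+2}$ into itself. Its kernel is therefore
one-dimensional. We let $p_{k+1}$ span this kernel, with
$p_{k+1}^TMp_{k+1}=1$. Then $B_{k+1}p_{k+1}=0$, so \eqref{direction}
holds, and the induction is complete.

For (c), note that $p_k^THp_k=\|N_k^Tp_k\|^2=\tau$ and
$p_{k+1}^THp_k=p_{k+1}^TB_{k+1}p_k=0$. Suppose that $p_k\notin\V_k$ but
$p_{k+1}\in\V_{k+1}$. By \eqref{Xsum}, component $k+1$ of the equation
$X_{k+1}^Tp_{k+1}=0$ then gives $p_k^TMp_{k+1}=0$. Hence
$P_kp_{k+1}=p_{k+1}$, and (b) gives $X_k^Tp_{k+1}=0$. So the kernel in
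(a) contains two nonzero $M$-orthogonal vectors, which is impossible.
Thus $p_k\notin\V_k$ for all $k$, by induction.
\end{proof}

The directions $p_0,\dots,p_{k-1}$ span $\V_k=\K_k$, and consecutive
directions are conjugate. Nevertheless, the error does not tend to zero.

\begin{proposition}\label{floor}
For the sequence of Lemma~\ref{chain}, let $d_k=x_k-x^*$ and
$z_k=M^{-1}N_kX_k^Td_k$. Then
\begin{equation}\label{floorbound}
\Delta_k\ge\frac{\|X_0^Tz_0\|^2}{2\tau\|H\|}>0
\qquad\text{for all }k\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
We first show that $z_{k+1}=P_kz_k$. Since $X_k^Tp_k=0$, we have
\[
X_{k+1}^Td_{k+1}=X_k^Td_k+(p_k^TMd_{k+1})N_k^Tp_k .
\]
Using $M^{-1}F_k^T=F_kM^{-1}$ and \eqref{invariant}, we get
$z_{k+1}=F_k\big(z_k+\tau(p_k^TMd_{k+1})p_k\big)$. Hence $z_{k+1}-z_k$ is
a multiple of $p_k$. Furthermore, $Y_{k+1}^Tp_k=0$ implies
$N_{k+1}^Tp_k=-X_{k+1}^Tp_k$, so that
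\[
p_k^TMz_{k+1}=-p_k^TB_{k+1}d_{k+1}=-p_k^THd_{k+1}=-p_k^Tg_{k+1}=0 .
\]
These two facts give $z_{k+1}=P_kz_k$.

By Lemma~\ref{chain}(b), the vector $X_k^Tz_k$ is therefore independent
of $k$. We have $X_kX_k^T\preceq H\preceq\|H\|M$ and
$\|M^{-1/2}N_k\|^2=\tau$. Consequently,
\[
\|X_0^Tz_0\|^2=\|X_k^Tz_k\|^2\le\|H\|\,z_k^TMz_k
\le\tau\|H\|\,\|X_k^Td_k\|^2\le2\tau\|H\|\Delta_k .
\]

Finally, suppose that $X_0^Tz_0=0$, that is, $z_0\in\V_1$. Then
$N_0X_0^Td_0$ is a multiple of $Me_1=(b/\tau)N_0e_1$. The operator $N_0$
is lower triangular with positive diagonal, and hence injective. So
$X_0^Td_0\in\V_1$, which means that $d_0\in\V_2$. This contradicts
$Hd_0=e_1$, because the off-diagonal entries of $H$ are nonzero.
\end{proof}

Near a singular matrix, the QN direction is close to the null vector
provided that the gradient has a component along it. We need this in
every iteration.

\begin{lemma}\label{generic}
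Fix $\theta\ge0$. For all $b>0$ with $\theta b<1$, apart from a countable
set, the sequence of Lemma~\ref{chain} satisfies $g_k^Tp_k\ne0$ for all
$k$.
\end{lemma}

\begin{proof}
By Proposition~\ref{floor}, no gradient vanishes. We have $g_0=e_1$, and
$g_1$ is a multiple of $e_2$. The cases $k=0,1$ thus follow from
Lemma~\ref{chain}(c).

The construction of $p_k$ in Lemma~\ref{chain}(a) is valid on the whole
interval $\theta|b|<1$ and involves finitely many coordinates. The kernel
of a $k\times(k+1)$ matrix of full rank is spanned by the vector of its
signed maximal minors. By induction, $p_k$ can therefore be chosen real
analytic in $b$, with $p_k=e_1$ at $b=0$. Then $g_k^Tp_k$ is analytic for
$b>0$. It suffices to show, for each fixed $k\ge2$, that it is nonzero
for small $b>0$. The constants in the estimates below may depend on $k$
and $\theta$.

Since $X_k=X_0+\frac12(N_0-N_k)$, the equation $X_k^Tp_k=0$ reads
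\begin{equation}\label{nullequation}
X_0^Tp_k=\tfrac12N_0^T(F_0\cdots F_{k-1}p_k-p_k)
=N_0^T\sum_{j=0}^{k-1}\chi_{kj}p_j,
\end{equation}
where $\chi_{kj}=-p_j^TMF_{j+1}\cdots F_{k-1}p_k$. The vectors $p_j$ and
$(-1)^{k-1-j}F_{j+1}\cdots F_{k-1}p_k$ have unit $M$-norm, and both equal
$e_1+O(b)$. Hence $\chi_{kj}=(-1)^{k-j}+O(b^2)$.

With $\omega=\sqrt{1+2\theta}$, we have
$N_0=b\diag(1,\omega,\omega,\dots)+O(b^2)$. Equation
\eqref{nullequation} and the normalization thus give
\[
p_j=e_1+O(b^2)\quad(j\text{ even}),\qquad
p_j=e_1-be_2+O(b^2)\quad(j\text{ odd}).
\]
Subtracting \eqref{nullequation} at index $k-2$ from the same equation at
index $k$ yields
\[
X_0^T(p_k-p_{k-2})=N_0^T\big(p_{k-2}-p_{k-1}+O(b^2)\big)
=(-1)^k\omega b^2e_2+O(b^3).
\]
This determines all components of $p_k-p_{k-2}$ except the first. The
first is $O(b^3)$, because $p_k-p_{k-2}$ is orthogonal to
$M(p_k+p_{k-2})=2e_1+O(b)$. Therefore
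\begin{equation}\label{twostep}
p_k-p_{k-2}=(-1)^k\omega b^2e_3+O(b^3).
\end{equation}

Exact linesearch and the conjugacy of consecutive directions imply
$g_k^Tp_{k-1}=g_k^Tp_{k-2}=0$. In particular, $g_2$ is a multiple of
$e_3$. Let $\tilde g_k=g_k/(e_3^Tg_2)$, and suppose that
$\tilde g_k=e_3+O(b)$, as is true for $k=2$. Then \eqref{twostep} gives
\[
\tilde g_k^Tp_k=\tilde g_k^T(p_k-p_{k-2})=(-1)^k\omega b^2+O(b^3),
\]
which is nonzero for small $b>0$. Since $\|Hp_k\|^2\le\tau\|H\|=O(b^2)$,
we also get
\[
\tilde g_{k+1}=\tilde g_k-\tau^{-1}(\tilde g_k^Tp_k)Hp_k=e_3+O(b).
\]
The assertion follows by induction.
\end{proof}

Exceptional values of $b$ do occur. For $\theta=0$ and $b=1$, the
directions $p_1$, $p_2$ and $p_3$ are multiples of $(1,-1)^T$,
$(3,-1,2)^T$ and $(2,-1,0,-1)^T$, padded with zeros, and
$g_3=\frac17(-1,-1,1,-1)^T$ is orthogonal to $p_3$.

\subsection{Stagnation with positive definite matrices}
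\label{sec:stagnation}

The singular sequence can be approximated in $\mathbb{R}^n$ by ordinary
QN sequences. Each iteration brings in one new off-diagonal entry of $H$,
and we use this entry to keep the next matrix positive definite. In this
subsection, the quantities of Section~\ref{sec:singular} carry a bar.

\begin{proposition}\label{perturb}
Let $b$ lie outside the exceptional set of Lemma~\ref{generic}, suppose
that the spectrum of $\bar H$ lies in the open interval $(\mu,L)$, and
let $n\ge3$. Then there is a sequence of problems \eqref{qp} in
$\mathbb{R}^n$, with eigenvalues in $(\mu,L)$, $c=e_1$ and $x_0=0$, for
which QN$(\theta)$ has $B_0,\dots,B_{n-2}\succ0$, and along which
$\Delta_k\to\bar\Delta_k$ for $k=0,\dots,n-1$.
\end{proposition}

\begin{proof}
Let $\hat H$ be the inverse of the leading $n\times n$ block of
$\bar H^{-1}$. Its eigenvalues lie in $(\mu,L)$. Being a Schur complement
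of a tridiagonal operator, it agrees with the leading block of $\bar H$
except in position $(n,n)$. Moreover,
$e_1^T\hat H^{-1}e_1=e_1^T\bar H^{-1}e_1$. The two objective functions
therefore agree on $\V_{n-1}$ and have the same minimum value.

For $j=1,\dots,n-2$, replace the entries $\bar t_j>0$ in positions
$(j,j+1)$ and $(j+1,j)$ of $\hat H$ by a variable $t_j$. For $j\le n-2$,
the range of $B_j-I$ and the vectors $g_j$, $p_j$ and $x_{j+1}$ lie in
$\V_{j+1}$. As long as the matrices are nonsingular, these quantities are
determined by $t_1,\dots,t_j$, apart from the sign of $p_j$.

We prove the following by induction on $k\le n-2$. There is a sequence
$(t_1,\dots,t_k)\to(\bar t_1,\dots,\bar t_k)$ along which, for $j\le k$
and with suitable signs,
\[
B_j\succ0,\qquad B_j\to\bar B_j,\qquad p_j\to\bar p_j,\qquad
x_{j+1}\to\bar x_{j+1}.
\]
The case $k=0$ is immediate. Assume the assertion for some $k\le n-3$,
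and write $t=t_{k+1}$. The first $k+1$ components of $r_k$ and $m_k$ do
not depend on $t$, and their components with index $k+2$ are proportional
to $t$. By \eqref{update}, the restriction of $B_{k+1}$ to $\V_{k+2}$ has
the form
\[
B(t)=\begin{pmatrix}A&tv\\ tv^T&1+t^2\zeta\end{pmatrix}.
\]
Here $A$, $v$ and $\zeta$ do not depend on $t$, and they converge along
the sequence to their barred values.

By Lemma~\ref{chain}, $\bar B(\bar t_{k+1})$ is positive semidefinite,
and its kernel is spanned by $\bar p_{k+1}\notin\V_{k+1}$. Hence
$\bar A\succ0$ and
$\bar v^T\bar A^{-1}\bar v-\bar\zeta=\bar t_{k+1}^{\,-2}$. Far enough
along the sequence, we therefore have $A\succ0$, and
\[
t^*=(v^TA^{-1}v-\zeta)^{-1/2}
\]
is well defined and tends to $\bar t_{k+1}$. The matrix $B(t)$ is
positive definite for $0<t<t^*$. The kernel of $B(t^*)$ is spanned by the
vector $u$ with blocks $-t^*A^{-1}v$ and $1$. Along the sequence, $u$
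tends to a nonzero multiple of $\bar p_{k+1}$, and $g_{k+1}(t^*)$ tends
to $\bar g_{k+1}$. By Lemma~\ref{generic}, we may assume
$u^Tg_{k+1}(t^*)\ne0$.

Fix one member of the sequence and let $t$ increase to $t^*$. The
adjugate of $B(t)$ tends to a positive multiple of $uu^T$. The line
spanned by $B(t)^{-1}g_{k+1}(t)$ thus tends to the line spanned by $u$.
For each member we choose $t_{k+1}<t^*$ so close to $t^*$ that, along the
sequence, $t_{k+1}\to\bar t_{k+1}$ and $p_{k+1}\to\bar p_{k+1}$. The
convergence of $B_{k+1}$ and $x_{k+2}$ follows by continuity, and the
induction is complete.

For $k=n-2$, the Hessians tend to $\hat H$ and $x_j\to\bar x_j\in\V_{n-1}$
for $j\le n-1$. After finitely many members are discarded, the
eigenvalues lie in $(\mu,L)$, and the proposition follows.
\end{proof}

We can now show that Theorem~\ref{thmconv} is sharp for every $\theta$.

\begin{theorem}\label{thmstag}
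Let $\theta\ge0$ and $L>2$. There are $\mu\in(0,1)$ and $\delta>0$,
depending only on $\theta$ and $L$, with the following property. For
every $n\ge3$, there is a nonempty open set of problems \eqref{qp} with
$\mu I\preceq H\preceq LI$ on which QN$(\theta)$, with $x_0=0$, $B_0=I$
and exact linesearch, satisfies
\[
B_0,\dots,B_{n-2}\succ0\qquad\text{and}\qquad
\Delta_{n-1}>\delta\Delta_0 .
\]
\end{theorem}

\begin{proof}
As $b\to0$, the operator \eqref{hessian} tends in norm to
$\diag(0,2,2,\dots)$. Choose a nonexceptional $b$ with $\|\bar H\|<L$,
and choose $0<\mu<\min\{1,\tau/2\}$. By \eqref{parallelogram}, the
spectrum of $\bar H$ lies in $(\mu,L)$. By Proposition~\ref{floor}, there
is a $\delta>0$ such that $\bar\Delta_k\ge2\delta\bar\Delta_0$ for all
$k$. For each $n\ge3$, Proposition~\ref{perturb} gives a problem with the
required properties. All inequalities are strict, and
$B_0,\dots,B_{n-2}$ and $x_{n-1}$ depend continuously on $(H,c)$ near
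this problem. The properties therefore hold in a neighborhood of it.
\end{proof}

For PSB the parameter $b$ is unrestricted, and the constants can be given
explicitly.

\begin{theorem}\label{thmpsb}
Let $\mu>0$ and $L-\mu\ge2+5\sqrt\mu$. For every $n\ge3$, there is a
nonempty open set of problems \eqref{qp} with $\mu I\preceq H\preceq LI$
on which PSB, with $x_0=0$, $B_0=I$ and exact linesearch, satisfies
$B_0,\dots,B_{n-2}\succ0$ and
\begin{equation}\label{psbfloor}
\Delta_{n-1}>\frac{\Delta_2}{L^2},\qquad
\Delta_{n-1}>\frac{\mu}{L^5}\,\Delta_0 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{parallelogram} and diagonal dominance, the spectrum of
\eqref{psbhessian} lies in $[\mu_b,L_b]$, where
\[
L_b=(b+1)^2+1,\qquad
\mu_b=\begin{cases}b^2/2,&b\le2,\\ (b-1)^2+1,&b\ge2.\end{cases}
\]
For $b\le2$, we have $L_b-\mu_b\le2+3b=2+\sqrt{18\mu_b}$. For $b\ge2$,
the Cauchy--Schwarz inequality gives
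$L_b-\mu_b=2+\big(2+4(b-1)\big)\le2+\sqrt{20\mu_b}$. Thus
$L_b-\mu_b<2+5\sqrt{\mu_b}$ for all $b$. The function $\mu_b$ increases
continuously from $0$ to $\infty$. We can therefore choose a
nonexceptional $b$ with $\mu<\mu_b$ and $L_b<L$.

Let $s$ be the distance from $\bar x^*$ to $\V_2$. For $\theta=0$, the
operator $X_0$ is the unweighted shift, $\tau=b^2$, and
$z_0=-bX_0^T\bar x^*$. Hence \eqref{floorbound} becomes
\[
\bar\Delta_k\ge\frac{s^2}{2L_b}>0 .
\]
The directions $\bar p_0$ and $\bar p_1$ are conjugate and span $\V_2$.
So $\bar x_2$ is the minimizer over $\V_2$, and
$\bar\Delta_2\le L_bs^2/2$. This gives $\bar\Delta_k>\bar\Delta_2/L^2$.

Let $\rho\in(0,1)$ solve $b(\rho+1/\rho)=b^2+2$. Then $b/L_b<\rho<b$, and
substitution into $\bar H\bar x^*=-e_1$ shows that
\[
\bar x^*=-a\,(1,-\rho,\rho^2,-\rho^3,\dots)^T,\qquad
a=\frac1{b^2-b\rho}>\frac1{b^2}.
\]
Consequently $\bar\Delta_0=a/2$ and $s^2\ge a^2\rho^4$. Since
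$b^2=e_1^T\bar He_1>\mu$, we obtain
\[
\frac{\bar\Delta_k}{\bar\Delta_0}\ge\frac{a\rho^4}{L_b}
>\frac{b^2}{L_b^5}>\frac{\mu}{L^5}.
\]
Proposition~\ref{perturb} and continuity complete the proof, as for
Theorem~\ref{thmstag}.
\end{proof}

For example, take $\mu=1/25$ and $L=3.04$. However large $n$ is, there is
a problem with eigenvalues in this interval on which the iterations from
$x_2$ to $x_{n-1}$ together reduce the error by a factor of less than
ten.

\subsection{Remarks on the sharpness of the bounds}

The preceding results combine as follows.

\begin{corollary}\label{threshold}
Consider \eqref{qp} with $B_0=I$ and exact linesearch, and fix
$\theta\in[0,\infty)$.
\begin{itemize}
\item[(a)] Given $L>0$, QN$(\theta)$ is dimension-free on $[\mu,L]$ for
every $\mu\in(0,L)$ if and only if $L\le2$.
\item[(b)] PSB is dimension-free on $[\mu,L]$ if
$L-\mu<\max\{2,1+2\sqrt\mu\}$, and is not if $L-\mu\ge2+5\sqrt\mu$.
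\item[(c)] For every $\kappa>1$, PSB is not dimension-free on
$[\mu,\kappa\mu]$ when $\mu$ is sufficiently large.
\item[(d)] Let $L$, $\mu$ and $\delta$ be as in Theorem~\ref{thmstag},
and fix $\varepsilon\in(0,\delta]$. The worst-case number of iterations
that QN$(\theta)$ needs to reach $\Delta_k\le\varepsilon\Delta_0$ is
$\Theta(n)$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from Theorems~\ref{thmconv} and~\ref{thmstag}. Part (b)
follows from Theorem~\ref{thmconv}, Proposition~\ref{psbconv} and
Theorem~\ref{thmpsb}, and it implies (c). In (d), at least $n$ iterations
are needed by Theorem~\ref{thmstag}. By Proposition~\ref{classical}, any
$k\ge\max\{2n\beta^2/\mu^2,\log_2(1/\varepsilon)\}$ suffices.
\end{proof}

Part (a) can be read as a rule for the initial scaling. The choice
$B_0=\sigma I$, with $\sigma>0$, is reduced to $B_0=I$ by dividing $q$ by
$\sigma$ and multiplying $\theta$ by $\sigma$. It therefore gives a
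dimension-free method for every $\mu$ exactly when $\sigma\ge L/2$.

Note that this threshold is not the one for positive definiteness. Let
$\theta=0$ and $n=2$, let $H$ have the eigenvalues $\mu$ and $L$, and
choose $g_0$ so that $p_0^THp_0=\sqrt{\mu L}$. Then
\[
\det B_1=\sqrt{\mu L}\,\big(1-(\sqrt L-\sqrt\mu)^2\big).
\]
For any $L>1$ and small $\mu$, the first PSB update is thus indefinite.
Theorem~\ref{thmconv} still applies for $L\le2$. Conversely, every matrix
used in the stagnating examples is positive definite.

\section{Conclusions}
\label{sec:conclusion}

For the least-change updates \eqref{update}, with exact linesearch and
$B_0=I$, we have measured the cost of removing condition (ii) from the
conditions of Forsgren and Odland. With (ii), the bound \eqref{cgrate}
holds for all $\mu$ and $L$. Without it, a dimension-free linear rate
remains when $L-\mu<2$. For any $L>2$ and small enough $\mu$, however,
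the relative error can stay above a fixed positive level for $n-1$
iterations. This happens for every finite $\theta$, although the limiting
update, DFP, reproduces CG.

Several questions remain. For a fixed $\mu$, we have not found the exact
value of $L$ at which the behavior changes. For PSB,
Corollary~\ref{threshold}(b) locates the critical width $L-\mu$ within a
constant factor and determines its limit as $\mu\to0$. We do not claim
that the rate in Theorem~\ref{thmconv}, or the constants in
Corollary~\ref{threshold}(d), have the best possible dependence on $\mu$
and $L$.

Finally, the lower bounds are worst-case statements about the unmodified
methods in exact arithmetic. The matrices $B_k$ in the examples are close
to singular, and we have no estimate of the size of the open sets. The
results do not cover methods that bound $B_k^{-1}$ or use a trust region.

\end{document}
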